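# Ambiguity of the SVM Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much two exact solutions of one support vector training problem can disagree on new data. The machine is the usual classifier, with hinge loss, a single penalty and an unpenalized threshold, trained on $l$ i.i.d. examples in $\mathbb R^d$. We show that for large $l$ and $2\le d\le l/\log l$, the probability that two solutions label a test point differently has order $l^{-1/4}+\sqrt{d/l}$ in the worst case over distributions. The same holds for the expected difference in test error between the best and the worst solution. We give explicit distributions, depending on $l$, which attain each term. If the dimension is unrestricted, both worst-case quantities are at least of order $1/\sqrt{\log l}$.

## 1 Introduction

A support vector machine (SVM) is trained on a sample $S$ of $l$ points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ by minimizing

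$$F(w,b)=\tfrac12\|w\|^2+C\sum_i\max\{0,\,1-y_if(x_i)\},\qquad f(x)=w\cdot x+b. \tag{1}$$

It labels a point $+1$ if $f(x)>0$, and $-1$ otherwise. Burges and Crisp [1] characterized the samples for which (1) has more than one minimizer, and concluded that such samples are exceptional. In this paper we ask how far that conclusion can be turned into a guarantee about predictions, valid for every distribution.

Replacing $x$ by $\sqrt C\,x$ reduces the problem to $C=1$, which we assume from now on. All solutions have the same $w$, and their thresholds form a closed interval $I$ [1]. The interval is bounded if both labels occur. If only one label occurs, every solution predicts it everywhere. We will use the characterization of [1] in the following form.

**Theorem 1:** (a) Let $T$ be a set of indices with $\sum_{i\in T}y_i=0$, and put $w=\sum_{i\in T}y_ix_i$. If the inequalities

$$y_i(w\cdot x_i+b)\le1\quad(i\in T),\qquad y_i(w\cdot x_i+b)\ge1\quad(i\notin T) \tag{2}$$

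hold for some $b$, then the solutions are exactly the pairs $(w,b)$ for which they hold.

(b) If the solution is not unique, there is exactly one such $T$ for which all of (2) is strict in the interior of $I$. Its members are the support vectors.

For (a), note that $F(w',b)\ge\frac12\|w'-w\|^2+|T|-\frac12\|w\|^2$, with equality exactly when $(w',b)$ satisfies (2). For (b), a point with $y_if(x_i)=1$ would give $F(w,\cdot)$ a kink at $b$, so there is no such point when $b$ is interior to $I$. The gradient of $F$ therefore exists and vanishes there, which gives the two equations for $T=\{i:y_if(x_i)<1\}$.

Now draw $S$ i.i.d. from a distribution $P$. Call $x$ *ambiguous* if two solutions label it differently, and let $\operatorname{amb}(S)$ be the probability that a new point from $P$ is ambiguous. Let $\operatorname{gap}(S)$ be the difference between the largest and the smallest test error of a solution. Then $\operatorname{gap}(S)\le\operatorname{amb}(S)$. Throughout, $c$ and $K$ denote positive absolute constants which may change from line to line.[^1] Theorems 2, 3 and 4 show that, for all large $l$ and $2\le d\le l/\log l$,

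$$c\Big(l^{-1/4}+\sqrt{d/l}\Big)\le\sup_P\mathbb E\operatorname{gap}(S)\le\sup_P\mathbb E\operatorname{amb}(S)\le K\Big(l^{-1/4}+\sqrt{d/l}\Big). \tag{3}$$

The two-point example of [1] suggests a different answer. If two nearby points with opposite labels are sampled with equal probability, both are ambiguous when their counts tie, which for even $l$ has probability of order $l^{-1/2}$. Ties produce the same rate in the stability of empirical risk minimization over finite classes [2]. By (3), the worst case for the SVM is much larger, already in the plane.

The term ambiguity comes from Marx, Calmon and Ustun [3], who compute it on training data for near-minimizers of the error count. Hush, Scovel and Steinwart [4] give generalization bounds for SVMs with a variable threshold. Caponnetto and Rakhlin [5] show that the near-minimizers of an empirical risk over a Donsker class approach one another in $L_1$. For the hinge loss this controls the values of the loss, but not the predicted labels. Note also that uniform convergence alone does not bound the gap, since two solutions need not make the same number of training errors. We know of no earlier result giving either side of (3).

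## 2 The Case of an Arbitrary Distribution

We will need the VC inequality [6]: over a class of sets of VC dimension $v$, the expected largest difference between probability and empirical frequency on $m$ i.i.d. points is at most $K\sqrt{v/m}$.

**Theorem 2:** For all $l,d\ge1$ and every distribution on $\mathbb R^d\times\{\pm1\}$,

$$\mathbb E\operatorname{amb}(S)\le K\big(l^{-1/4}+\sqrt{d/l}\big).$$

**Proof:** Let $\pi=P(y=1)$, which we may take in $(0,1)$, and let $P_\pm$ be the distributions of the two classes. Let $a(m,n)$ be the probability that a point from $P_+$ is ambiguous for an independent sample of $m$ positive and $n$ negative points. Put $a(m,n)=0$ if $mn=0$. Positive test points contribute

$$\pi\sum_m p(m)\,a(m,l-m) \tag{4}$$

to $\mathbb E\operatorname{amb}(S)$, where $p$ is the binomial$(l,\pi)$ mass function. We bound (4). Negative test points are treated in the same way, with closed half-spaces in place of open ones.

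*Adding the test point.* Suppose that $f$ is a solution for $S$, and $f'$ a solution for $S$ with one point $z$ added. Adding the two optimality inequalities shows that the hinge loss of $f'$ at $z$ is at most that of $f$. (This observation is standard in the study of stability [7].) Hence if *some* solution labels $z$ correctly before it is added, *every* solution does so afterwards.

Fix $n\ge1$. For $m\ge1$, the points labeled $+1$ by every solution form the half-space $\{x:w\cdot x+\min I>0\}$. Let $h(m)$ be its expected $P_+$-measure. A new positive point is labeled correctly by some solution with probability $h(m)+a(m,n)$. In that event it lies in the half-space of the enlarged sample. The $m+1$ positive points are exchangeable, so the VC inequality gives

$$h(m)+a(m,n)\le h(m+1)+K\sqrt{d/(m+1)}.$$

Thus for every $n$ and every interval $Q$ of nonnegative integers,

$$\sum_{m\in Q}a(m,n)\le1+K\sum_{m\in Q}\sqrt{d/(m+1)}. \tag{5}$$

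*Changing the size of the larger class.* The sum (5) keeps $n$ fixed, whereas (4) keeps $m+n$ fixed. To connect them we show that, for integers $J\ge1$ and $0\le j,j'\le J$,

$$a(m,n)\le2a(m,n+j)+2a(m,n-j')\qquad\text{if } n-m>4J^2, \tag{6}$$

$$a(m,n)\le2a(m+j,n)+2a(m-j',n)\qquad\text{if } m-n>4J^2. \tag{7}$$

We may assume $m,n\ge1$. We count samples by a defining subset, in the manner of Clarkson and Shor [8]. Give each point an independent uniform mark in $[0,1]$. When the solution is not unique, order the points of each class by increasing $y\,w\cdot x$, breaking ties by the marks. Define the *core* to be the support vectors together with the first non-support vector of each class, where there is one.

Let $Z$ be a marked sample which is its own core. Call a marked point *idle* for $Z$ if $Z$ has a non-support vector of the same class which precedes it. Let $\nu_\pm(Z)$ be the probability that a new marked point of each class is idle. The inequality (2) for an idle point follows from that for its predecessor. By Theorem 1, therefore, a sample containing $Z$ has core $Z$ if and only if all its other points are idle, and it then has the same solutions as $Z$. Hence

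$$a(m,n)=\sum_{k\le m,\;k'\le n}\mathbb E\left[\psi(Z)\binom mk\nu_+(Z)^{m-k}\binom n{k'}\nu_-(Z)^{n-k'}\right]. \tag{8}$$

Here $Z$ is a random marked sample with class sizes $k,k'$, and $0^0=1$. The factor $\psi(Z)$ is the $P_+$-measure of the ambiguous set if $Z$ is its own core, and zero otherwise. Since the support vectors are evenly split between the classes, only $|k-k'|\le1$ contributes.

Suppose that $n-m>4J^2$, and consider a nonzero integrand in (8). Then $N=n-k'\ge4J^2$ and $\nu_->0$. Put $g(t)=\binom t{k'}\nu_-^{t-k'}$. Among the ratios

$$g(t)/g(t-1)=\nu_-t/(t-k'),\qquad n-J<t\le n+J,$$

the smallest is at least $(N-J)/(N+J)\ge1-1/(2J)$ times the largest. If the largest is at least 1, then $g(n+j)\ge(1-1/(2J))^Jg(n)\ge g(n)/2$. Otherwise $g(n-j')\ge g(n)$. Substituting in (8) proves (6), and (7) follows by exchanging the two binomial factors.

*Averaging over the class sizes.* Put

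$$\beta(m)=(1+|l-2m|)^{-1/2}+\sqrt{d/(m+1)}.$$

Let $J_m$ be the largest integer with $4J_m^2<|l-2m|$, except that $J_m=1$ when $|l-2m|\le4$. Thus $J_m$ has order $(1+|l-2m|)^{1/2}$.

For $m>l/2$ we have $a(m,l-m)\le K\beta(m)$. This is trivial if $2m-l\le4$. Otherwise, average (7) over $j=j'=1,\dots,J_m$ and apply (5), noting that $J_m\le m/2$.

Next let $Q$ be an interval of integers in $[0,l/2]$. Cut it into blocks, starting from the right, so that the block with right end $m_0$ has $J_{m_0}$ elements. Only the last block may be shorter. If $l-2m_0>4$, then by (6) each $m$ in this block satisfies

$$a(m,l-m)\le2a(m,l-m_0)+2a(m,l-m_0+J_{m_0}).$$

By (5), the sum of $a(m,l-m)$ over the block is at most $4+K\sum\sqrt{d/(m+1)}$. This also holds if $l-2m_0\le4$, since the block is then a single point. Over a block of full length, $\sum(1+l-2m)^{-1/2}\ge c$. Therefore

$$\sum_{m\in Q}a(m,l-m)\le4+K\sum_{m\in Q}\beta(m).$$

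Each set $\{m\le l/2:p(m)>s\}$ is an interval. Integrating over $s$, and adding the terms with $m>l/2$, we find that (4) is at most

$$4\pi\max_{m\le l/2}p(m)+K\pi\sum_mp(m)\beta(m). \tag{9}$$

Recall that $p(m)\le K/\sqrt{l\pi(1-\pi)}$. The first term of (9) is at most $K/\sqrt l$, by this bound if $\pi\le3/4$ and by Chebyshev's inequality otherwise. Since $\sum_m p(m)/(m+1)\le1/(\pi l)$, the second part of $\beta$ contributes at most $K\sqrt{d/l}$.

For the first part of $\beta$, the terms with $|l-2m|>\sqrt l$ contribute at most $Kl^{-1/4}$. If $1/4\le\pi\le3/4$, the remaining terms contribute at most

$$Kl^{-1/2}\sum_{0\le t\le\sqrt l}(1+t)^{-1/2}\le Kl^{-1/4}.$$

For other $\pi$ they have total probability at most $K/l$, by Chebyshev's inequality. $\square$

Note that the first step can also be run without fixing the class sizes. Let $h_l$ be the probability that every solution labels a test point correctly. The sets of correctly labeled pairs $(x,y)$ lie in a class of VC dimension at most $2d+2$, so

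$$h_l+\mathbb E\operatorname{amb}(S)\le h_{l+1}+K\sqrt{d/(l+1)}.$$

For one fixed distribution and penalty, the average of $\mathbb E\operatorname{amb}(S)$ over $l=1,\dots,L$ is therefore at most $K\sqrt{d/L}$. We now show that at a given sample size the term $l^{-1/4}$ is nevertheless needed.

## 3 The Case of Two Dimensions

The two class sizes typically differ by some $t$ of order $\sqrt l$. In the example below, the machine responds by leaving out $t$ atoms, each of mean count one. With probability of order $t^{-1/2}$ these hold exactly $t$ points, and the support vectors are then evenly split.

**Theorem 3:** For every sufficiently large $l$ there is a distribution on $\mathbb R^2\times\{\pm1\}$ for which $\operatorname{gap}(S)\ge1/3$ with probability at least $c\,l^{-1/4}$.

**Proof:** Let $\epsilon$ be a small absolute constant, take $l$ large in terms of $\epsilon$, and put $B=\lfloor\epsilon\sqrt l\rfloor$. Define

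$$p=(\sqrt l/4,\;0),\qquad q=(4/\sqrt l,\;1/\sqrt l),\qquad u=(-5/\sqrt l,\;l^{-1/4}).$$

Then $p\cdot q=1$, $p\cdot u=-5/4$, $\|p\|^2=l/16$, $\|q\|^2=17/l$ and $\|u\|^2=O(l^{-1/2})$. Write $\gamma=q\cdot u=l^{-3/4}-20/l$.

The negative class is the atom $z_-=2(u+q)$, with probability $1/2$. The positive class has the atoms

$$z_*=p+\frac l2z_--Bq,\qquad z_k=q-\frac{16\gamma}l\Big(k-\frac12\Big)p\quad(k=1,\dots,B),$$

each with probability $1/l$. The remaining probability, which exceeds $1/3$, goes to a positive atom at the origin.

For $B/2\le t\le B$ with $t\equiv l\pmod2$, let $E_t$ be the event that:

- $z_-$ occurs $(l-t)/2$ times;
- $z_1,\dots,z_t$ occur $t$ times in total;
- $z_*$ occurs once;
- $z_{t+1},\dots,z_B$ occur $B-t+s$ times in total, for some $s$ with $|s|\le2\sqrt B$.

On $E_t$, let $T$ consist of all sample points except the copies of $z_1,\dots,z_t$. It has $(l-t)/2$ points of each class, and

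$$w=\sum_{i\in T}y_ix_i=(1-\theta)p+tu+sq,\qquad0\le\theta\le16\gamma B^2/l\le16\epsilon^2\gamma.$$

With implied constants independent of $\epsilon$, it follows that

$$w\cdot q=1+\gamma\big(t+O(\sqrt\epsilon)\big),\qquad\frac{16}l\,w\cdot p=1+O(l^{-1/2}),\qquad w\cdot u=-\frac54+O(\epsilon).$$

Consequently

$$w\cdot z_k=1+\gamma\Big(t-k+\frac12+O(\sqrt\epsilon)\Big),\qquad w\cdot z_-=-\frac12+O(\epsilon),\qquad w\cdot z_*=-\frac{3l}{16}+O(\epsilon l).$$

For small $\epsilon$, all of (2) is therefore strict at $b=0$. By Theorem 1, both $b=0$ and every small $b>0$ give solutions. Passing from the first to the second corrects the label of the origin and changes no other atom's label. Hence $\operatorname{gap}(S)\ge1/3$.

It remains to estimate $\Pr(E_t)$. We condition on its four requirements in turn.

- The first has probability at least $c/\sqrt l$, by the local limit theorem for the binomial distribution.
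- The count of $z_1,\dots,z_t$ is then binomial, with mean $t+t^2/l=t+O(1)$ and variance of order $t$. It equals $t$ with probability at least $c/\sqrt t$.
- The count of $z_*$ is then binomial with mean $1+o(1)$, and equals 1 with probability at least $1/3$.
- The last count is then binomial, with mean $B-t+O(1)$ and variance at most $B$. By Chebyshev's inequality it is in the required range with probability at least $1/2$.

The events $E_t$ are disjoint and number at least $B/5$. Their union has probability at least $c\sqrt{B/l}\ge c\,l^{-1/4}$. $\square$

Since $\sqrt{d/l}\le l^{-1/4}$ when $d\le\sqrt l$, this proves (3) for $2\le d\le\sqrt l$.

## 4 The Case of Many Dimensions

Suppose that a constant fraction of the probability is spread over about $d$ orthogonal atoms. A fraction of order $\sqrt{d/l}$ of them will have exactly their mean count, and we can put those on the decision boundary. The difficulty is to have the support vectors evenly split as well. We add atoms which compute the imbalance and cancel it. Any support vector which reads the count of an atom also disturbs the output at that atom, so the computation must find the total while leaving most of the chosen atoms undisturbed.

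**Theorem 4:** For every sufficiently large $l$, and $\sqrt l\le d\le l/\log l$, there is a distribution on $\mathbb R^d\times\{\pm1\}$ with $\mathbb E\operatorname{gap}(S)\ge c\sqrt{d/l}$.

**Proof:** Choose powers of two $\mu\in(l/32,\,l/16]$ and $D\in(10^{-6}d/2,\,10^{-6}d]$, and put $\lambda=\lfloor\mu/(4100D)\rfloor$. Then $\lambda$ has order $l/d$, and $\lambda\ge6\log l$.

The distribution has one negative atom, whose count in the sample is $n_0$. Its positive atoms are $D$ *cells*, with counts $n_1,\dots,n_D$, one *anchor*, and finitely many *gates* $g$, with counts $m_g$.

The gates are divided into groups $1,\dots,M$. Each gate has a vector $o_g\in\mathbb Z^4$ with first entry 1, and an affine form $\phi_g$ with integer coefficients. The variables of $\phi_g$ are $n_0,\dots,n_D$ and the outputs of earlier groups. The gate is *on* if $\phi_g\ge1$, and the *output* of group $i$ is

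$$\sigma_i=\sum_{g\text{ in group }i,\ g\text{ on}}m_go_g.$$

*Placing the atoms.* We first show that any such network can be realized in dimension $D+2+4M$. Call a sample of size $l$ *balanced* if the anchor occurs once, $n_j<2\lambda$ for every cell, $|n_0-\mu|\le\mu/10$, and

$$n_0=1+\sum_{j=1}^Dn_j+\sum_{g\text{ on}}m_g. \tag{10}$$

Take an orthogonal sum $V_0\oplus\dots\oplus V_M$, where $V_0$ has orthonormal basis $e_*,e_0,\dots,e_D$ and $V_i=\mathbb R^4$ for $i\ge1$. Put cell $j$ at $e_j/\sqrt\lambda$, the negative atom at $-\sqrt{3/\mu}\,e_0$, and the anchor at

$$e_*-\tfrac12\sqrt{3\mu}\,e_0-2\sqrt\lambda\sum_{j=1}^De_j.$$

When the anchor occurs once, the sum of $yx$ over the copies of these atoms is

$$\sigma_0=e_*+\sqrt{3/\mu}\,(n_0-\mu/2)\,e_0+\sum_{j=1}^D\frac{n_j-2\lambda}{\sqrt\lambda}\,e_j.$$

For a gate $g$ in group $i$ we can therefore write $\phi_g-\frac12=\sum_{0\le k<i}a_{gk}\cdot\sigma_k$, with fixed vectors $a_{gk}\in V_k$. The $e_j$ coordinate of $a_{g0}$ is zero unless $n_j$ appears as a variable in $\phi_g$. Regarding $o_g$ as an element of $V_i$, put the gate at

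$$x_g=\delta^io_g-\sum_{0\le k<i}\delta^{2i-1-k}a_{gk},$$

where $\delta>0$ is small. There are only finitely many samples of size $l$, so the following estimates as $\delta\to0$ hold uniformly over them.

For a balanced sample, let $T$ consist of all points except the copies of gates which are off. By (10), $\sum_Ty_i=0$. The component of $w=\sum_Ty_ix_i$ in $V_k$ is $\delta^k(\sigma_k+O(\delta))$. With $b=1$ we obtain

$$\begin{aligned}
f(x_g)&=1-\delta^{2i-1}\big(\phi_g-\tfrac12+O(\delta)\big),\\
f(\text{cell }j)&=n_j/\lambda-1+O(\delta),\\
f(\text{negative atom})&=\tfrac52-3n_0/\mu+O(\delta),\\
f(\text{anchor})&\le2+4D\lambda-\tfrac35\mu+O(\delta).
\end{aligned}$$

For small $\delta$, a gate has $f<1$ if it is on and $f>1$ if it is off. The cells and the anchor have $f<1$, and the negative atom has $-1<f<0$. Thus all of (2) is strict, and $b=1$ is interior to $I$. Raising $b$ slightly changes the labels of exactly those atoms with $f=0$, all of which are positive. So $\operatorname{gap}(S)$ is at least their total probability. Moreover,

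$$f(\text{cell }j)=0\quad\text{if }n_j=\lambda\text{ and every gate whose form contains }n_j\text{ is off}, \tag{11}$$

because no gate then contributes to the $e_j$ coordinate of $w$.

*Meters.* A meter of range $R$ consists of two consecutive groups of gates. Its input is an integer affine form $\Delta$ in the earlier variables. Put $L=9lR^2$. The first group has a *probe* $U_k$ for each integer $k$ with $1\le|k|\le R$, given by

$$\phi_{U_k}=\operatorname{sgn}(k)\Delta-|k|+1,\qquad o_{U_k}=\big(1,\;L^{|k|},\;kL^{|k|},\;k^2L^{|k|}\big).$$

The second group has a *reporter* $O_j$ for each $j$ with $1\le|j|\le R$, given by

$$\phi_{O_j}=\sum_{k:\,U_k\text{ on}}m_{U_k}L^{|k|}\big(1-2(k-j)^2\big),\qquad o_{O_j}=(1,j,0,0).$$

This form is linear in the output of the probes, as required.

The probe $U_k$ is on exactly when $k$ has the sign of $\Delta$ and $|k|\le|\Delta|$. In particular, all probes are off if $\Delta=0$. Among the probes which are on and have positive count, let $k^*$ be the index of largest absolute value, with $k^*=0$ if there is none. If $k^*\ne0$, the other terms of $\phi_{O_j}$ total at most $8lR^2L^{|k^*|-1}<L^{|k^*|}$ in absolute value. Hence $O_j$ is on exactly when $j=k^*$.

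Call the second coordinate of the reporters' output the *report*. Subtracting it from the input gives the *residual*

$$\Delta'=\Delta-k^*m_{O_{k^*}}, \tag{12}$$

read as $\Delta'=\Delta$ when $k^*=0$. The residual is again an integer affine form, so it can be the input of a later meter.

*The network.* Take a complete binary tree whose leaves are the cells. At each node of height $h$ put sixteen meters of range $R_h=\lceil(7/4)^h\lambda\rceil$ in series, each passing its residual to the next. The first input at leaf $j$ is $n_j-\lambda$. At an internal node it is the sum of the final residuals of the two children, whose groups are placed earlier. If $r$ is the sum of all reports, the final residual at the root is $\sum_{j=1}^Dn_j-D\lambda-r$.

After the meters, add four *balancers* of each level $k=\log_2\mu,\dots,1,0$, in that order, each forming its own group. A balancer of level $k$ is on exactly when the current *deficit*

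$$n_0-1-D\lambda-r-\sum_{g\text{ earlier and on}}m_g$$

is at least $2^k$. The last sum is available from the first coordinates of the outputs. Finally add one *spare* gate with $\phi=0$, which is never on. These gates all have $o_g=(1,0,0,0)$.

Note that the count of cell $j$ appears only in the forms of probes on the path from leaf $j$ to the root. The dimension used is at most $257D+O(\log l)\le d$.

We specify the probabilities through the mean counts in a sample of size $l$:

| Atom | Mean count |
|---|---|
| negative atom | $\mu$ |
| each cell | $\lambda$ |
| anchor, each probe, each reporter | $1$ |
| each balancer of level $k$ | $2^{k-1}$ |
| spare gate | the remainder |

The cells and meters have total mean at most $D\lambda+128D\lambda\sum_{h\ge0}(7/8)^h=1025D\lambda\le\mu/4$. The balancers have total mean below $4\mu$. The spare gate thus has mean at least $l/2$.

*The residuals.* For the moment let the counts be independent Poisson variables with these means, and define the residuals by (12). The input of a meter is independent of the counts of its own gates. Since $k^*$ lies between $0$ and $\Delta$,

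$$\mathbb E[\Delta'^2\mid\Delta,k^*]=(\Delta-k^*)^2+(k^*)^2\le\Delta^2.$$

If $\Delta=0$, then $\Delta'=0$. If $0<|\Delta|\le R$, then $\Delta'=0$ whenever $m_{U_\Delta}\ge1$ and $m_{O_\Delta}=1$, which has probability $(1-1/e)/e>1/5$. Hence

$$\Pr(\Delta'\ne0)\le\tfrac45\Pr(\Delta\ne0)+\mathbb E\Delta^2/R^2. \tag{13}$$

We claim that the final residual $\rho_h$ of a node of height $h$ satisfies

$$\mathbb E\rho_h^2\le(9/4)^h\lambda,\qquad\Pr(\rho_h\ne0)\le\tfrac1{16}(3/4)^h. \tag{14}$$

We argue by induction. The first input $\Delta$ of the node has $\mathbb E\Delta^2\le(9/4)^h\lambda$ and $\Pr(\Delta\ne0)\le(3/4)^h$. This is clear for $h=0$. For $h\ge1$, the input is a sum of two independent copies of $\rho_{h-1}$. The probability bound then follows from a union bound. The moment bound follows from

$$\mathbb E\Delta^2=2\,\mathbb E\rho_{h-1}^2+2(\mathbb E\rho_{h-1})^2,\qquad(\mathbb E\rho_{h-1})^2\le\Pr(\rho_{h-1}\ne0)\,\mathbb E\rho_{h-1}^2\le\tfrac1{16}\mathbb E\rho_{h-1}^2.$$

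The sixteen meters do not increase the second moment, and (13) gives

$$\Pr(\rho_h\ne0)\le(4/5)^{16}(3/4)^h+\frac5\lambda\Big(\frac{36}{49}\Big)^h.$$

Since $(4/5)^{16}<1/32$, $36/49<3/4$ and $\lambda\ge160$ for large $l$, this proves (14).

Call cell $j$ *quiet* if $n_j=\lambda$ and every sibling of a node on its path to the root has final residual zero. These residuals are independent of $n_j$. By (14), given $n_j=\lambda$, the cell is quiet with probability at least $3/4$.

*The remaining counts.* Let $G$ be the event that:

1. the anchor occurs once, and each balancer of level $k$ has count in $[2^{k-2},2^k]$;
2. every cell has count below $2\lambda$, $|n_0-\mu|\le\mu/10$, and the cells and meters have total count at most $\mu/2$;
3. the total count $N$ of all atoms other than the spare gate satisfies $|N-\mathbb EN|\le K_0\sqrt l$.

A balancer of level $k$ meets its requirement with positive probability, and by Chebyshev's inequality with probability at least $1-2^{3-k}$. So condition 1 has probability at least an absolute constant $c_0>0$. It is independent of the cells and meters.

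Given $n_j=\lambda$, condition 2 fails with probability $o(1)$. For the individual cells this uses the Chernoff bound $\Pr(n_i\ge2\lambda)\le e^{-\lambda/3}\le l^{-2}$, and for the rest Chebyshev's inequality. Under the same conditioning, condition 3 fails with probability at most $K_0^{-2}$. We choose $K_0$ to make this at most $c_0/4$. Since $\Pr(n_j=\lambda)\ge c/\sqrt\lambda$, we conclude that

$$\Pr(G\text{ holds and cell }j\text{ is quiet})\ge c/\sqrt\lambda. \tag{15}$$

An i.i.d. sample of size $l$ is obtained by conditioning the Poisson counts to sum to $l$. This multiplies the probability of each vector of non-spare counts by

$$\frac{\Pr\big(\operatorname{Poisson}(l-\mathbb EN)=l-N\big)}{\Pr\big(\operatorname{Poisson}(l)=l\big)}.$$

As $l-\mathbb EN\ge l/2$, Stirling's formula shows that the factor is at least $c$ under condition 3. So (15) also holds for the i.i.d. sample.

*Balancing.* Suppose that $G$ holds and cell $j$ is quiet. Every meter on the path from $j$ to the root then has input zero, so all its probes are off. The root residual also vanishes, so $D\lambda+r=\sum_{i=1}^Dn_i$. The deficit is therefore the true excess of negative over positive points, among the atoms included so far.

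By condition 2, the deficit lies in $[0,2\mu)$ before the first balancer. Suppose it lies in $[0,2^{k+1})$ before level $k$. A balancer of this level is on only if the deficit is at least $2^k$, and it then lowers the deficit by an amount in $[2^{k-2},2^k]$. After four balancers the deficit lies in $[0,2^k)$. After level $0$ it is zero, which is (10).

Thus the sample is balanced, and cell $j$ has $f=0$ by (11). Each cell has probability $\lambda/l$, so (15) gives

$$\mathbb E\operatorname{gap}(S)\ge D\cdot\frac\lambda l\cdot\frac c{\sqrt\lambda}\ge c\sqrt{d/l}.\qquad\square$$

This completes the proof of (3). Applying Theorem 4 in a subspace of dimension $\lfloor l/\log l\rfloor$ gives the following.

*Corollary:* For all sufficiently large $l$ and all $d\ge l/\log l$, some distribution on $\mathbb R^d\times\{\pm1\}$ has $\mathbb E\operatorname{amb}(S)\ge\mathbb E\operatorname{gap}(S)\ge c/\sqrt{\log l}$.

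## 5 Discussion

We have shown that when $d=o(l)$, the choice among the solutions of (1) affects a vanishing expected fraction of predictions, uniformly over distributions. This covers every rule for choosing $b$ within $I$, including the validation and limiting rules proposed in [1], and even a rule which knows $P$. For $2\le d\le l/\log l$ the rate in Theorem 2 cannot be improved. With no restriction on the dimension, no bound which decays as a power of $l$ is possible.

The examples are worst cases. They are atomic, they depend on $l$, and the one in Section 4 uses coordinates of very different sizes. By rescaling, they can be given any prescribed penalty $C$, or be placed in the unit ball with a suitable $C$.

We have not determined the order for $d=1$, or for $d$ much larger than $l/\log l$. In particular we do not know whether the worst case over all dimensions tends to zero. The logarithm enters our construction at one place only: it keeps every cell count below $2\lambda$, so that no cell reaches the margin and fixes the threshold.

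## Footnotes

[^1]: Logarithms are natural unless a base is shown. Symbols introduced after Section 1 are local to their section.
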